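# Rank Over-specification and Spurious Local Minima in Tucker Varying-coefficient Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** A multivariate varying-coefficient model of low Tucker rank is fitted by minimizing a nonconvex least squares criterion. We ask by how much the ranks must be over-specified before this criterion loses its spurious local minimizers. For matrices and well-conditioned designs, no over-specification is needed. We show that the Tucker model needs a factor $2^m-1$, where $m$ is the true rank of the response mode. Let $r$ bound the other two true ranks, and let $\kappa\ge1$ measure the dependence between the predictors and the exposure. The risk has no spurious local minimizer once the first two fitted ranks exceed $(2^m-1)r\{1+24(\kappa-1)^2\}$. Conversely, for every $\kappa>1$, strict spurious local minimizers occur at fitted ranks up to $(2^m-1)(r-m)$. They trap block updating algorithms, and the exponential growth persists for well-conditioned cores. With Gaussian noise, fixed dimensions and an unconstrained response mode, about twice the threshold makes every local minimizer root-$n$ consistent.

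*Key words and phrases:* block updating; nonconvex optimization; overparameterization; spurious local minima; Tucker low rank.

## 1. Introduction

Varying-coefficient models (Hastie and Tibshirani, 1993) let regression coefficients change with an exposure variable. With $p$ predictors and $q$ responses there are $pq$ unknown functions, and some reduction is usually needed. Jiang et al. (2013) reduced the predictors, Lian and Ma (2013) the responses, and He et al. (2018) the space of coefficient functions. Zhang et al. (2024) combined the three reductions through a Tucker decomposition of the spline coefficients. Their oracle inequality concerns a global minimizer, which, as they note, their block updating algorithm may not find. In their simulations the response rank is selected correctly, while the other two ranks tend to be selected slightly too large. It is natural to ask whether such a surplus protects against local minimizers, and how large it must be.

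For matrices this question is well understood. Low-rank least squares has no spurious local minimizer when the design is nearly isometric (Ge et al., 2017). For positive semidefinite matrices of rank $r$ and a loss of condition number $\kappa$, Zhang (2022) proved that any fitted rank $R\ge r$ with $R>r(\kappa-1)^2/4$ suffices. In particular, no surplus is needed when $\kappa<3$. McRae and Zhang (2026) obtained sharp guarantees for the nuclear norm penalized problem.

For tensors, Frandsen and Ge (2022) showed that a regularized Tucker criterion has no spurious local minimizer when the loss is the Frobenius norm and the target has exactly low rank. They left the noisy case open. Furman et al. (2026) gave related results for tree tensor networks, whereas Chen et al. (2020) found spurious local minimizers for heavily over-specified tensor rings. The Frobenius loss corresponds to predictors that are independent of the exposure. This is not to be expected in the application of Zhang et al. (2024), where the predictors are genotypes and the exposure is body weight. We know of no over-specification threshold for the Tucker model under a dependent design.

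In this work we determine that threshold. An arbitrarily weak dependence raises it from $r$ to about $(2^m-1)r$, where $m$ is the response rank. The reason is that the residuals of different responses can have different scales, and each scale can double the number of directions wasted by a local solution. Our upper bound shows that nothing worse than this doubling can occur, at any level of dependence.

Sections 2 and 3 describe the model and the criteria. The results are stated in Section 4 and illustrated in Section 5, and Section 6 discusses their scope. All proofs are in the Supplementary Material that follows the references.

## 2. Model

Let $y\in\mathbb R^q$, $x\in\mathbb R^p$ and $t\in[0,1]$ be the responses, predictors and exposure. Let $b(t)\in\mathbb R^K$ be an orthonormal basis of a polynomial spline space. For $G\in\mathbb R^{p\times K\times q}$, write $G_l\in\mathbb R^{p\times K}$ for its $l$-th slice, and put $G[c]=\sum_l c_lG_l$ for $c\in\mathbb R^q$. The mode-$d$ matricization is $G_{(d)}$, and its rank is $\operatorname{rank}_d(G)$. The model is

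$$y_l=x^\top G_{0,l}\,b(t)+\epsilon_l,\qquad l=1,\dots,q, \tag{2.1}$$

where the noise has mean zero and finite variance and is independent of $(x,t)$. We take the coefficient functions to be splines, so that no local minimizer is due to approximation error.

The design enters through the operator

$$\Sigma X=\mathbb E\{xx^\top X\,b(t)b(t)^\top\},\qquad \|X\|_\Sigma^2=\langle X,\Sigma X\rangle,\qquad X\in\mathbb R^{p\times K}.$$

Under a fixed design, $\mathbb E$ stands for the average over the $n$ observations.

## 3. Least Squares Estimation and Computation

Fix ranks $R_1\le p$, $R_2\le K$ and $R_3\le q$. Let $\mathcal R$ be the set of tensors with $\operatorname{rank}_d\le R_d$ for $d=1,2,3$. For a target tensor $T$, consider

$$\min_{G\in\mathcal R}L_T(G),\qquad L_T(G)=\sum_{l=1}^q\|G_l-T_l\|_\Sigma^2. \tag{3.2}$$

For $T=G_0$, this is the excess prediction risk. Under a fixed design, with $T$ the unconstrained least squares estimator, $nL_T$ is the residual sum of squares up to an additive constant.

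In practice one solves the factored problem

$$\min_{S,A,B,C}L_T(S\times_1A\times_2B\times_3C), \tag{3.3}$$

where $S\in\mathbb R^{R_1\times R_2\times R_3}$ and $A,B,C$ have orthonormal columns. A local minimizer is *spurious* if it is not global. Every factorization of a local minimizer of (3.2) is a local minimizer of (3.3). It is therefore stronger to exclude spurious minimizers for (3.3), and stronger to exhibit them for (3.2).

Zhang et al. (2024) add a group Lasso penalty and minimize

$$\sum_{i=1}^n\sum_{l=1}^q\{y_{il}-x_i^\top G_lb(t_i)\}^2+\lambda\sum_{j=1}^p\|G_{(1),j}\|_2 \tag{3.4}$$

over $\mathcal R$, where $G_{(1),j}$ is the $j$-th row of $G_{(1)}$. We call an algorithm a *monotone block method* if each step changes one of $S,A,B,C$ without increasing (3.4). The current tensor may be refactored between steps. Their Algorithm 1 is designed in this way.

## 4. Theory

We first state the condition that measures the dependence in the design.

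**Condition $\mathcal K(\kappa)$.** *There are positive definite matrices $P$ and $Q$ such that*
$$\|PXQ\|_F^2\le\|X\|_\Sigma^2\le\kappa\|PXQ\|_F^2\quad\text{for all }X\in\mathbb R^{p\times K}.$$

For a nonsingular design, the condition holds if $w(t)P^2\preceq\mathbb E(xx^\top\mid t)\preceq\kappa w(t)P^2$ for some positive function $w$. One takes $Q^2=\mathbb E\{w(t)b(t)b(t)^\top\}$. In particular, $\kappa=1$ when $x$ is independent of $t$, however correlated the predictors are.

**Assumption 1.** $\operatorname{rank}_1(G_0)\le r$, $\operatorname{rank}_2(G_0)\le r$ and $\operatorname{rank}_3(G_0)\le m$, where $r,m\ge1$.

Define

$$N=\big\lfloor(2^m-1)\,r\,\{1+24(\kappa-1)^2\}\big\rfloor. \tag{4.5}$$

The following theorem is proved in Sections S.1 and S.2.

**Theorem 1.** *Suppose Assumption 1 and Condition $\mathcal K(\kappa)$ hold, and let $T=G_0$. If $\min(R_1,R_2)>N$ and $R_3\ge m$, then every local minimizer of (3.3) satisfies $S\times_1A\times_2B\times_3C=G_0$.*

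The bound does not involve $p$, $K$, $q$ or the singular values of $G_0$, and it needs no surplus in the response mode. The next theorem, proved in Section S.3, shows that the factor $2^m-1$ cannot be reduced.

**Theorem 2.** *Let $\kappa>1$, $r>m\ge2$ and*
$$r\le R_1=R_2=R\le(2^m-1)(r-m).$$
*Let $p\ge R+m$, $K\ge R+1$ and $q\ge R_3\ge m$. There are a design satisfying Condition $\mathcal K(\kappa)$ and a tensor $G_0$ satisfying Assumption 1 such that (3.2), with $T=G_0$, has a strict local minimizer $G^\circ\ne G_0$. In this design $t$ is uniform and $x$ is Gaussian given $t$.*

Let $R^*(r,m,\kappa)$ be the least integer $R^*\ge r$ with the following property. Whenever $R_1=R_2\ge R^*$ and $R_3\ge m$, the risk in (3.2) has no spurious local minimizer, for all dimensions, all designs satisfying $\mathcal K(\kappa)$, and all $G_0$ satisfying Assumption 1.

**Corollary 1.** *We have $R^*(r,m,1)=r$. For $\kappa>1$ and $r>m\ge2$,*
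$$(2^m-1)(r-m)<R^*(r,m,\kappa)\le(2^m-1)\,r\,\{1+24(\kappa-1)^2\}+1 .$$

The case $\kappa=1$ is essentially that of Frandsen and Ge (2022). For each fixed $\kappa>1$, the threshold has exact order $2^mr$ over the range $r\ge2m$. Both bounds on $R^*/r$ tend to $2^m-1$ as $r\to\infty$ and then $\kappa\downarrow1$. For instance, with $m=10$ and $r=11$, fitted ranks of 1023 can fail under an arbitrarily weak dependence.

One might suspect that Theorem 2 needs an ill-conditioned core. The exponential growth does not.

**Theorem 3.** *Let $\kappa>1$, $m\ge3$, $r=m^2$ and $r\le R_1=R_2\le2^{m-1}(1-2/m)r$. Let $q\ge R_3\ge m$, let the knots be equally spaced, and let $p$ and $K$ be large enough. Then the conclusion of Theorem 2 holds with a tensor $G_0$ of ranks exactly $(r,r,m)$ such that, in each matricization, the ratio of the largest to the smallest nonzero singular value is at most $4/3$.*

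These local minimizers survive both sampling and penalization.

**Corollary 2.** *In the setting of Theorem 2 or 3, take $n$ independent observations from (2.1), and let $\lambda/n\to0$. For every small $\gamma>0$ there is $\gamma'>0$ such that, with probability tending to one:*

*(i) the criterion (3.4) has a local minimizer on $\mathcal R$ within distance $\gamma$ of $G^\circ$;*

*(ii) every monotone block method started within distance $\gamma'$ of $G^\circ$ stays within distance $\gamma$ of it.*

The proofs of Theorem 3 and of both corollaries are in Section S.3. In fixed dimensions, the choice of $\lambda$ in the oracle inequality of Zhang et al. (2024) has order $\sqrt n$. That inequality therefore does not extend to all local minimizers.

We finally consider the positive result under noise. It cannot follow from Theorem 1 by perturbation. At any value of $R_1=R_2<\min(p,K)$, an arbitrarily small deterministic change of the target can create a local minimizer that misses the signal; see Section S.4. Random noise is unlikely to do so.

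**Assumption 2.** The design is fixed, and the $\epsilon_{il}$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$.

**Theorem 4.** *Suppose Assumptions 1 and 2 and Condition $\mathcal K(\kappa)$ hold. Let $R_3=q$ and $\min(R_1,R_2)\ge2N+\sqrt q$. For every $\eta\in(0,1)$ there is a constant $c_0=c_0(\eta,\kappa,p,K,q)$ such that, with probability at least $1-\eta$, every local minimizer $\widehat G$ of the residual sum of squares on $\mathcal R$ satisfies*
$$L_{G_0}(\widehat G)\le c_0\,\sigma^2/n .$$

The constant does not depend on $G_0$, so no signal strength condition is required. The proof is in Section S.4.

## 5. An Example

The smallest case of our construction has true and fitted ranks $(2,2,2)$. Let $\beta_1,\beta_2$ be orthonormal splines with mean zero. Let $t$ be uniform, and let $x_1,x_2,\xi$ be standard normal, all independent. For small $\delta>0$, set

$$x_3=\delta\{\beta_2(t)x_1+\beta_1(t)x_2\}+\xi,\qquad y_1=x_3/4+\epsilon_1,\qquad y_2=\beta_1(t)x_1+\epsilon_2 .$$

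Consider the fit that recovers the second regression but replaces $x_3$ by $\mathbb E(x_3\mid x_1,x_2,t)$ in the first. It is a strict local minimizer, and it wastes the predictor $x_2$ and the function $\beta_2$.

If the fit contained a sizeable term $\beta_2(t)x_2$, we could improve it by turning $x_2$ towards $x_3$ and $\beta_2$ towards the constant function. This is how one escapes in the matrix problem. Here that term is absent. Each wasted direction is paired with a direction that the second response holds in place.

A further response, on a much smaller scale, sees all the existing directions as held in place, including the wasted ones. It can pair a new predictor with each existing function, and a new function with each existing predictor. Both ranks then double.

## 6. Discussion

We have shown that the over-specification needed to remove spurious local minimizers jumps from a factor $1$ to a factor of about $2^m-1$ once the predictors may depend on the exposure. A modest surplus in the ranks thus gives no worst-case protection when the response rank is moderately large.

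The results have some limits. The lower bounds concern worst-case models and do not say how often a random start is trapped. The positive results concern the unpenalized criterion and do not exclude saddle points. Theorem 4 leaves the response mode unconstrained, and its constant depends on the dimensions. We have not determined the best constant in (4.5) for a fixed $\kappa>1$.

# Supplementary Material

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are continued by zeros. Constants in $O(\cdot)$ depend only on $(p,K,q,r,m,\kappa)$.

We use three reductions.

1. The QR decomposition is continuous, so a local minimizer of (3.3) remains one when the orthonormality constraints are dropped.
2. The substitution $G_l\mapsto PG_lQ$ preserves ranks and local minimizers. In Sections S.1, S.2 and S.4 we may therefore assume $I\preceq\Sigma\preceq\kappa I$.
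3. The criterion is unchanged by an orthogonal transformation of the responses.

## S.1 The spectrum of a local minimizer

**Proposition S.1.** *Let $T=M+Z$, where $M$ satisfies Assumption 1 and $\|Z\|_F\le\zeta$. Let $(S,A,B)$, with $A$ and $B$ orthonormal, be a local minimizer of $\sum_{l\le q}\|AS_lB^\top-T_l\|_\Sigma^2$. Then*
$$\sigma_{N+1}(S_{(d)})=O(\zeta),\qquad d=1,2.$$
*In particular, if $\zeta=0$, both matricizations have rank at most $N$.*

*Proof.* We may assume $m\le q$. Put $E_l=T_l-AS_lB^\top$ and $D_l=\Sigma E_l$. Stationarity in $S$ gives $A^\top D_lB=0$. Hence $AS_lB^\top$ is the $\Sigma$-orthogonal projection of $T_l$ onto $\{AXB^\top\}$.

Rotate the responses so that $M_l=0$ for $l>m$. For these $l$, both $E_l$ and $S_l$ are $O(\zeta)$. Then rotate the first $m$ responses so that $E_1,\dots,E_m$ are Frobenius orthogonal with nonincreasing norms. Define

$$z_l=\frac{\|E_l\|_F}{2\kappa\sqrt{2r}}\quad(1\le l\le m),\qquad z_0=\infty,\qquad\nu=8r(\kappa-1)^2 .$$

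*Step 1: the residual and the gradient.* The map $\mathcal PX=X-AA^\top XBB^\top$ is an orthogonal projection. For $c\in\mathbb R^q$ it fixes $D[c]$, and $\mathcal PE[c]=\mathcal PM[c]+\mathcal PZ[c]$. The matrix $\mathcal PM[c]$ has rank at most $2r$ and Frobenius norm at most $\|E[c]\|_F+\zeta\|c\|$. Therefore

$$\|E[c]\|_F^2\le\langle D[c],\mathcal PE[c]\rangle\le\sqrt{2r}\,\|D[c]\|\,(\|E[c]\|_F+\zeta\|c\|)+\zeta\|c\|\,\|D[c]\|_F .$$

Since $\|D[c]\|_F\le\kappa\|E[c]\|_F$, it follows that

$$\|E[c]\|_F\le\sqrt{2r}\,\|D[c]\|+O(\zeta)\|c\|. \tag{S.1}$$

*Step 2: the second-order condition.* For $\alpha\in\mathbb R^{R_1}$ and $\alpha'\in\mathbb R^{R_2}$, write

$$|\alpha|_{(1)}=\|S_{(1)}^\top\alpha\|,\qquad|\alpha'|_{(2)}=\|S_{(2)}^\top\alpha'\|,\qquad c_l=\alpha^\top S_l\alpha' .$$

For unit vectors $u$ and $v$,

$$(A+su\alpha^\top)S_l(B+sv\alpha'^\top)^\top=AS_lB^\top+s(u\alpha^\top S_lB^\top+AS_l\alpha'v^\top)+s^2c_luv^\top .$$

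The coefficient of $s^2$ in the criterion must be nonnegative, so

$$2u^\top D[c]v\le\kappa(|\alpha|_{(1)}+|\alpha'|_{(2)})^2 .$$

Replacing $(\alpha,\alpha')$ by $(\gamma\alpha,\alpha'/\gamma)$ leaves $c$ unchanged. Taking the infimum over $\gamma>0$ gives $\|D[c]\|\le2\kappa|\alpha|_{(1)}|\alpha'|_{(2)}$.

We also have $\|c\|\le|\alpha|_{(1)}\|\alpha'\|$. By orthogonality, $\|E[c]\|_F\ge|c_l|\|E_l\|_F-O(\zeta)\|c\|$ for $l\le m$. Together with (S.1), these bounds give

$$z_l\,|\alpha^\top S_l\alpha'|\le|\alpha|_{(1)}\{|\alpha'|_{(2)}+O(\zeta)\|\alpha'\|\},\qquad l\le m. \tag{S.2}$$

The same inequality holds with the two modes exchanged.

*Step 3: a recursion over scales.* For $z>0$, define the effective ranks

$$\phi(X;z)=\sum_j\min\{1,\sigma_j(X)^2/z^2\},\qquad\phi(z)=\max_{d=1,2}\phi(S_{(d)};z).$$

We claim that, for $0\le i\le m$ and $0<z\le z_i$,

$$\phi(z)\le\sum_{l=1}^i\phi(z_l)+r\mathbf 1\{i<m\}+\frac{\nu}{z^2}\sum_{l=i+1}^mz_l^2+O(\zeta/z). \tag{S.3}$$

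By symmetry it suffices to treat $d=1$. Let $W$ have the eigenvectors of $S_{(1)}S_{(1)}^\top$ and the eigenvalues $1/\max\{\sigma_j(S_{(1)}),z\}$. Then

$$\phi(S_{(1)};z)=\sum_l\|WS_l\|_F^2,\qquad\|W\|\le1/z,\qquad\|WS_{(1)}\|\le1 .$$

First let $l\le i$. Let $(\alpha'_j)$ be an orthonormal eigenbasis of $S_{(2)}S_{(2)}^\top$, ordered by decreasing eigenvalue. Apply (S.2) with $\alpha'=\alpha'_j$ and $\alpha=Ww$, where $w$ is a unit vector. Since $|\alpha|_{(1)}\le1$,

$$\|WS_l\alpha'_j\|\le\min\{1,\ \sigma_j(S_{(2)})/z_l+O(\zeta/z)\}.$$

The function $s\mapsto\min(1,s^2)$ is Lipschitz. Squaring and summing over $j$ therefore gives $\|WS_l\|_F^2\le\phi(z_l)+O(\zeta/z)$.

Next let $X=(S_{i+1},\dots,S_q)$. We have $\sigma_j(WX)\le\min\{1,\sigma_j(X)/z\}$, so $\|WX\|_F^2\le\phi(X;z)$. For $l\le m$,

$$S_l=A^\top M_lB-A^\top E_lB+O(\zeta).$$

Because $A^\top D_lB=0$,

$$\|A^\top E_lB\|_F=\Big\|A^\top\Big(E_l-\frac{2\Sigma E_l}{1+\kappa}\Big)B\Big\|_F\le\frac{\kappa-1}{\kappa+1}\|E_l\|_F\le\sqrt\nu\,z_l .$$

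Thus $X$ is the sum of three matrices. The first has rank at most $r\mathbf 1\{i<m\}$, the second has squared Frobenius norm at most $\nu\sum_{l=i+1}^mz_l^2$, and the third is $O(\zeta)$. By Weyl's inequality, $\phi(X;z)$ is at most the sum of the last three terms of (S.3). This proves the claim.

*Step 4: solving the recursion.* Let $\omega>1$ be a large constant, and choose $z_*$ as follows.

- If $\zeta=0$, take any $z_*>0$ below all the positive $z_l$.
- If $\zeta>0$, one of the intervals $(\omega^j\zeta,\omega^{j+1}\zeta]$, $0\le j\le m$, contains none of $z_1,\dots,z_m$. Take its right endpoint.

Let $k$ be the number of $l\in\{1,\dots,m\}$ with $z_l>z_*$. Then $\zeta\le z_*/\omega$, and $z_l\le z_*/\omega$ for $l>k$. Put $\Phi_i=\sum_{l=1}^i\phi(z_l)$. For $i\le k$ and $z_*\le z\le z_i$, (S.3) becomes

$$\phi(z)\le\Phi_i+r\mathbf 1\{i<m\}+\frac\nu{z^2}\sum_{l=i+1}^kz_l^2+\tau,\qquad0\le\tau=O(1/\omega). \tag{S.4}$$

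Let $r'=r+3\nu+\tau$. Suppose $\Phi_i\le(2^i-1)r'$ for some $i<k$; this inequality holds for $i=0$. Since

$$\sum_{j\ge1}\frac j{2^j-1}<1+\frac43\sum_{j\ge2}\frac j{2^j}=3,$$

there is $j\in\{1,\dots,k-i\}$ such that

$$z_{i+j}^2\ge\frac{j}{3(2^j-1)}\sum_{l=i+1}^kz_l^2 .$$

Apply (S.4) with this $i$ at $z=z_{i+1},\dots,z_{i+j}$, and add the results. Using $j\le2^j-1$,

$$\Phi_{i+j}\le\Phi_i+j(\Phi_i+r+\tau)+3(2^j-1)\nu\le2^j\Phi_i+(2^j-1)r'\le(2^{i+j}-1)r' .$$

Repeating this step yields $\Phi_k\le(2^k-1)r'$. Finally, (S.4) with $i=k$ and $z=z_*$ gives

$$\phi(z_*)\le(2^k-1)r'+r\mathbf 1\{k<m\}+\tau\le(2^m-1)(r+3\nu)+2^m\tau .$$

By (4.5), the right side is less than $N+1$ when $\omega$ is large enough. Hence $\sigma_{N+1}(S_{(d)})<z_*$ for $d=1,2$. If $\zeta>0$, then $z_*\le\omega^{m+1}\zeta$. If $\zeta=0$, then $z_*$ can be taken arbitrarily small. ∎

## S.2 Proof of Theorem 1

We deduce global optimality from rank deficiency. This principle goes back to Burer and Monteiro (2005), and the device of moving among equivalent factorizations appears in Laurent and von Brecht (2018).

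Let $(S,A,B,C)$ be a local minimizer representing $G$, and put $D_l=\Sigma(G_{0,l}-G_l)$. Rotate the responses so that $C$ consists of the first $R_3$ coordinate vectors. Apply Proposition S.1 to the first $R_3$ slices with $\zeta=0$. Since $R_1,R_2>N$, there are unit vectors $\alpha,\alpha'$ with $\alpha^\top S_l=0$ and $S_l\alpha'=0$ for all $l$.

For all small $u$ and $v$, the point $(S,A+u\alpha^\top,B+v\alpha'^\top,C)$ represents $G$. It is close to a local minimizer and has the same value, so it is itself a local minimizer. Its stationarity in $S$ gives

$$(A\alpha+u)^\top D_l(B\alpha'+v)=0,\qquad l\le R_3 .$$

Hence $D_l=0$, and $G_l=G_{0,l}$ for $l\le R_3$. There are now two cases.

Suppose $S_1,\dots,S_{R_3}$ are linearly independent. As $R_3\ge m$, the slices $G_{0,1},\dots,G_{0,R_3}$ then span all the slices of $G_0$. Stationarity in $C$ shows that each $G_{0,l}$ with $l>R_3$ is $\Sigma$-orthogonal to this span. These slices therefore vanish, and $G=G_0$.

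Otherwise $S[\alpha'']=0$ for some unit vector $\alpha''$. We may then also replace $C$ by $C+w\alpha''^\top$ for small $w$. Stationarity in $S$ gives

$$(A\alpha+u)^\top D[C\alpha''+w]\,(B\alpha'+v)=0$$

for all small $u,v,w$. Thus $D=0$, and again $G=G_0$. ∎

## S.3 Proofs of Theorems 2 and 3 and of the corollaries

**Lemma S.1.** *Let $\Sigma\succeq\mu I$ with $\mu>0$. Let $G_l^\circ=AS_lB^\top$, where $A$ and $B$ have $R$ orthonormal columns and $\rho_d=S_{(d)}S_{(d)}^\top$ is nonsingular for $d=1,2$. Put $D_l=\Sigma(T_l-G_l^\circ)$. Suppose that $A^\top D_l=0$ and $D_lB=0$ for all $l$, and that*
$$\theta:=\sum_l\|D_l\|\,\|\rho_1^{-1/2}S_l\rho_2^{-1/2}\|<\mu .$$
*Then $G^\circ$ is a strict local minimizer of $L_T$ among the tensors whose first two ranks are at most $R$.*

*Proof.* Let $G$ be such a tensor near $G^\circ$. Its first two matricizations have rank exactly $R$, and their column spaces are near those of $A$ and $B$. Hence

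$$G_l=(A+U)S'_l(B+V)^\top,\qquad A^\top U=0,\qquad B^\top V=0, \tag{S.5}$$

with $(U,V,S')$ near $(0,0,S)$. Define $\rho'_d$ and $\theta'$ using $S'$ in place of $S$, with the same $D_l$. By continuity, $\theta'<\mu$.

Put $a_1=\|U\rho_1'^{1/2}\|_F$ and $a_2=\|V\rho_2'^{1/2}\|_F$. The four terms of

$$G_l-G^\circ_l=A(S_l'-S_l)B^\top+US_l'B^\top+AS_l'V^\top+US_l'V^\top$$

are mutually orthogonal, and the first three are orthogonal to $D_l$. The last has nuclear norm at most $a_1a_2\|\rho_1'^{-1/2}S_l'\rho_2'^{-1/2}\|$. Therefore

$$L_T(G)-L_T(G^\circ)\ge\mu(\|S'-S\|_F^2+a_1^2+a_2^2)-2\theta'a_1a_2 .$$

This is positive unless $G=G^\circ$. ∎

**The construction.** Fix $1\le k\le q$. Partition $\{1,\dots,R\}$ into sets $J_0,\dots,J_k$, and partition $J_0$ into $I_1,\dots,I_q$. Empty sets are allowed. For $1\le l\le k$, choose an injection

$$\pi_l:J_l\to(J_0\cup\dots\cup J_{l-1})\setminus I_l .$$

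With $n_l=|J_0\cup\dots\cup J_l|$, such injections exist exactly when

$$n_l\le2n_{l-1}-|I_l|,\qquad 1\le l\le k. \tag{S.6}$$

Every $R$ between $n_0$ and the largest $n_k$ allowed by (S.6) is attainable: fill the sets $J_l$ in order, and stop on reaching $R$.

Let $e_i$ be the coordinate vectors of $\mathbb R^R$. For $\delta\in(0,1)$, put

$$\Pi_l=\sum_{i\in I_l}e_ie_i^\top,\qquad\Gamma_l=\sum_{i\in J_l}\big(e_ie_{\pi_l(i)}^\top+e_{\pi_l(i)}e_i^\top\big),\qquad s_l=\Big(\frac\delta{4k}\Big)^l,\qquad g_l=\frac{s_{l-1}}{4k}.$$

Note that $s_l=\delta g_l$. Let $A$ consist of the first $R$ coordinate vectors of $\mathbb R^p$, and let $u_l$ be the $(R+l)$-th.

Put $v=\int_0^1b(t)\,dt$. Constants are splines, so $v^\top b(t)=1$ and $\|v\|=1$. Choose an orthonormal $B\in\mathbb R^{K\times R}$ with $B^\top v=0$, and let $\beta(t)=B^\top b(t)$.

Let $t$ be uniform, let $\xi\sim\mathcal N(0,I_p)$ be independent of $t$, and define

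$$x=\xi+\delta\sum_{l=1}^ku_l\,\beta(t)^\top\Gamma_lA^\top\xi .$$

As $\delta\to0$, $\mathbb E(xx^\top\mid t)$ tends to the identity uniformly in $t$. Fix $\delta$ so small that Condition $\mathcal K(\kappa)$ holds and $\Sigma\succeq I/2$. Define

$$G_{0,l}=A\Pi_lB^\top+g_lu_lv^\top,\qquad G_l^\circ=AS_lB^\top,\qquad S_l=\Pi_l+s_l\Gamma_l ,$$

where the terms in $g_l$ and $s_l$ are omitted for $l>k$.

We verify the hypotheses of Lemma S.1 with $T=G_0$. For $l\le k$, we have $x^\top(G_{0,l}-G_l^\circ)b(t)=g_lu_l^\top\xi$. Since $\mathbb E(x\xi^\top\mid t)u_l=u_l$, this gives

$$D_l=g_lu_lv^\top .$$

For $l>k$ we have $D_l=0$. Thus $A^\top D_l=0$ and $D_lB=0$ for all $l$.

Each $S_l$ is symmetric and has at most one nonzero entry in each row. So $\rho_1=\rho_2=\sum_lS_l^2$ is diagonal, and its $i$-th diagonal entry is at least $s_l^2$ for $i\in J_l$, $0\le l\le k$.

For $1\le l\le k$, the matrix $\rho_1^{-1/2}S_l\rho_2^{-1/2}$ has the same pattern as $S_l$. Its entries, and hence its norm, are at most $\max\{1,s_l/(s_ls_{l-1})\}=1/s_{l-1}$. Consequently

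$$\theta\le\sum_{l=1}^k\frac{g_l}{s_{l-1}}=\frac14<\frac12 ,$$

and Lemma S.1 applies. The example of Section 5 has $k=1$, $I_2=J_0=\{1\}$ and $J_1=\{2\}$.

**Proof of Theorem 2.** Take $k=m$ and $I_m=J_0$, with $|J_0|=r-m$. By (S.6), $n_{m-1}$ can be as large as $2^{m-1}(r-m)$, and $n_m$ as large as $(2^m-1)(r-m)$. The tensor $G_0$ has ranks $(r,r-m+1,m)$. The tensor $G^\circ$ differs from $G_0$ and has at most $m$ nonzero slices, so it lies in $\mathcal R$. ∎

**Proof of Theorem 3.** Take $k=m-1$, with $|I_l|=m$ for $l\le k$ and $I_l$ empty otherwise. Then $n_0=m(m-1)$, and (S.6) allows $n_k=m+2^{m-1}m(m-2)$. This covers the stated range of ranks.

For large $K$, choose $\beta(t)$ supported in $[0,1/2]$. Choose also orthonormal vectors $v_1,\dots,v_k\perp v$ such that the functions $v_l^\top b(t)$ are supported in $[1/2,1]$. Keep $G_m^\circ=0$, but redefine

$$G_{0,m}=u_mv^\top+\sum_{l=1}^ku_lv_l^\top .$$

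Because the supports are disjoint, $x^\top G_{0,m}b(t)=\xi^\top G_{0,m}b(t)$ almost surely, and hence $D_m=G_{0,m}$. We still have $A^\top D_m=0$ and $D_mB=0$. Since $S_m=0$, the value of $\theta$ is unchanged, and Lemma S.1 applies.

Without the terms $g_lu_lv^\top$, each of the first two matricizations of $G_0$ has $m^2$ nonzero singular values, all equal to $1$. The third has $m$ nonzero singular values, all equal to $\sqrt m$. The omitted terms enlarge none of the three column spaces, and their total Frobenius norm is at most $\sum_lg_l\le1/7$. Each ratio of extreme nonzero singular values is therefore at most $(8/7)/(6/7)=4/3$. ∎

**Proof of Corollary 1.** The inequalities follow from Theorems 1 and 2. For $\kappa=1$ we may take $\Sigma=I$. Shrinking the part of $G_{(d)}$ that is orthogonal to the column space of $G_{0,(d)}$ increases no rank. It strictly decreases $L_{G_0}$ unless that part is zero. So a local minimizer lies in the tensor product of the three true column spaces. This is a linear subspace of $\mathcal R$ containing $G_0$, and $L_{G_0}$ is strictly convex on it. ∎

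**Proof of Corollary 2.** For small $\gamma$, compactness gives $a>0$ such that $L_{G_0}\ge L_{G_0}(G^\circ)+2a$ on the sphere $\{G\in\mathcal R:\|G-G^\circ\|_F=\gamma\}$. Choose $\gamma'<\gamma$ such that $L_{G_0}\le L_{G_0}(G^\circ)+a$ within distance $\gamma'$ of $G^\circ$.

By the law of large numbers, (3.4) divided by $n$ converges to $L_{G_0}+\mathbb E\|\epsilon\|^2$, uniformly on bounded sets. With probability tending to one, its minimum on the sphere thus exceeds its maximum on the smaller ball. This gives (i).

The segment between successive iterates of a monotone block method lies in $\mathcal R$, because the tensor is linear in each block. By convexity, (3.4) does not exceed its initial value on that segment. No such segment can meet the sphere, which gives (ii). ∎

## S.4 Proof of Theorem 4

We first explain why the noise must be random. Take $\Sigma=I$ and $q=R_3=2$. With the notation of Section S.3, let $G_0$ have slices $(0,u_1v^\top)$ and let $T$ have slices $(sAB^\top,u_1v^\top)$. For every $s>0$, Lemma S.1 applies with $\theta=0$. It shows that $(sAB^\top,0)$ is a strict local minimizer of $L_T$.

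The following lemma shows that Gaussian noise rarely produces a local minimizer with a slice of nearly low rank. Random perturbations are used for a similar purpose in the smoothed analysis of Bhojanapalli et al. (2018).

After rescaling by $\sqrt n/\sigma$, we have $T=G_0+Z$, where the slices $Z_l$ are independent centered Gaussian matrices with covariance $\Sigma^{-1}$. Let $\mathcal V$ be the set of tensors whose first two ranks equal $R_1$ and $R_2$. If it is nonempty, it is a smooth manifold with local coordinates as in (S.5). Define

$$h(G)=\min\{\|G[c]-X\|_F:\ \|c\|=1,\ \operatorname{rank}X\le2N\}.$$

This function is 1-Lipschitz. Let $g(T)$ be the infimum of $h$ over the local minimizers of $L_T$ on $\mathcal V$, with $g(T)=\infty$ if there are none.

**Lemma S.2.** *$\mathbb P\{g(T)\le s\}=O(s)$ for all $s>0$, uniformly in $G_0$.*

*Proof.* We use the following published facts.

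- For almost every point of a Euclidean space, the squared distance to that point has only nondegenerate critical points on a given smooth submanifold (Milnor, 1963, Theorem 6.6).
- Sets defined by first-order formulas in polynomial inequalities are semialgebraic. A semialgebraic function is continuously differentiable near almost every point of its domain. The fibres of a semialgebraic set have a uniformly bounded number of connected components (Bochnak et al., 1998).

In the coordinates (S.5), the set $\{h=0\}\cap\mathcal V$ has codimension at least

$$(R_1-2N)(R_2-2N)-(q-1)\ge1 .$$

The targets for which a given $G\in\mathcal V$ is critical form an affine space of dimension $pKq-\dim\mathcal V$. Hence, for almost every $T$, all critical points of $L_T$ on $\mathcal V$ have $h>0$. For almost every $T$ they are also nondegenerate, and thus finite in number. Fix such a $T$ with $g(T)<\infty$, and let $G$ attain $g(T)$.

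Let $\mathcal H$ be the Hessian of $L_T/2$ on $\mathcal V$ at $G$, viewed as an operator on the tangent space with the Frobenius inner product. It is positive definite. The tangent space is the orthogonal sum of the three subspaces obtained by varying $U$, $V$ and $S'$ separately. Each such variation follows a straight line in $\mathcal V$, so the quadratic form of $\mathcal H$ is at most $\kappa\|\cdot\|_F^2$ on each subspace. Positivity then gives $\mathcal H\preceq3\kappa I$.

Let $(c,X)$ attain $h(G)$, with $X$ a truncated singular value decomposition of $G[c]$. The tensor $\Xi$ with slices $-c_l(G[c]-X)/h(G)$ is a unit tangent vector, obtained by varying $S'$. For small $a>0$ it satisfies $h(G+a\Xi)\le h(G)-a$.

Put $\Delta=\Sigma^{-1}\mathcal H\Xi$, with $\Sigma^{-1}$ acting on each slice. Then $\|\Delta\|_F\le3\kappa$. By the implicit function theorem, $L_{T+a\Delta}$ has a local minimizer $G+a\Xi+o(a)$ on $\mathcal V$. Hence

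$$g(T+a\Delta)\le g(T)-a+o(a).$$

It follows that $\|\nabla g\|_F\ge1/(3\kappa)$ almost everywhere on $\{g<\infty\}$.

For each of the $pKq$ coordinates of $T$, let $\mathcal U_i$ be the set of targets near which $g$ is continuously differentiable, and at which

$$g\le s,\qquad|\partial_ig|\ge(3\kappa\sqrt{pKq})^{-1}.$$

These sets cover $\{g\le s\}$ up to a null set. They are jointly semialgebraic in $(T,\Sigma,s)$, so each line parallel to the $i$-th axis meets $\mathcal U_i$ in $O(1)$ intervals. On each interval $g$ is monotone with values in $[0,s]$, so the interval has length $O(s)$.

Given the other coordinates, the $i$-th coordinate of $T$ is Gaussian with variance at least $1/\kappa$. Thus $\mathbb P(T\in\mathcal U_i)=O(s)$, and summing over $i$ completes the proof. ∎

We now prove Theorem 4. Put $\zeta=(2pKq/\eta)^{1/2}$. By Markov's inequality and Lemma S.2, with probability at least $1-\eta$ we have

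$$\|Z\|_F\le\zeta\qquad\text{and}\qquad1/g(T)=O(1/\eta).$$

Work on this event. Let $\widehat G_l=AS_lB^\top$ be a local minimizer on $\mathcal R$, and use the notation and rotation of Section S.1. Proposition S.1 gives $\sigma_{N+1}(S_{(d)})=O(\zeta)$ for $d=1,2$.

Suppose first that $\widehat G\in\mathcal V$. Apply (S.2) with $l=1$ and with unit vectors $\alpha,\alpha'$ orthogonal to the first $N$ left singular vectors of $S_{(1)}$ and $S_{(2)}$, respectively. This gives $z_1|\alpha^\top S_1\alpha'|=O(\zeta^2)$. Removing this block from $S_1$ leaves a matrix of rank at most $2N$, so $z_1h(\widehat G)=O(\zeta^2)$. Since $h(\widehat G)\ge g(T)$, we obtain $z_1=O(\zeta^2/\eta)$. Therefore $\|E\|_F=O(\zeta^2/\eta+\zeta)$.

Suppose next that $\operatorname{rank}_1(\widehat G)<R_1$. The case $\operatorname{rank}_2(\widehat G)<R_2$ is symmetric. Since $R_2>N$, there is a unit vector $\alpha'$ with $|\alpha'|_{(2)}=O(\zeta)$. For any unit vectors $u,v,c$, the curve with slices

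$$(AS_l+s\zeta c_lu\alpha'^\top)(B+sv\alpha'^\top)^\top$$

stays in $\mathcal R$. The second-order condition along it gives

$$2\zeta\,u^\top D[c]v\le\kappa(\zeta+|\alpha'|_{(2)})^2 .$$

Thus $\|D[c]\|=O(\zeta)$ for every unit $c$, and $\|E\|_F=O(\zeta)$.

In both cases, $\|\widehat G-G_0\|_F\le\|E\|_F+\zeta$ is bounded by a constant. This constant depends only on $(\eta,\kappa,p,K,q)$, because $r$ and $m$ are at most $N\le p$. Undoing the rescaling gives $L_{G_0}(\widehat G)\le c_0\sigma^2/n$. ∎
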